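\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,framed,enumitem,xspace,microtype}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\indeg}{indegree}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\poly}{poly}

\title{\bfseries Beyond Single Moves: Exponential Lower Bounds for\\ Size-Independent Distributed Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
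\noindent An orientation of a graph is \emph{$r$-stable} if no reversal of at most $r$ edges lowers the sum of the squared indegrees. For $r=1$ these are the stable orientations, which Brandt, Keller, Rybicki, Suomela, and Uitto (SPAA 2021) compute by token dropping in $O(\Delta^4)$ rounds in graphs of maximum degree $\Delta$. We show that no bound polynomial in $r$ and $\Delta$ is possible in their setting, that of deterministic \local algorithms whose running time is independent of the number of nodes. In this setting, the complexity is $\Delta^{\Theta(r)}$ for $\Delta\ge5$. For each fixed $r\ge7$, we prove a lower bound of $\Omega(\Delta^{\lceil r/6\rceil})$ and an upper bound of $O(\Delta^{\lceil r/2\rceil+3}\log\Delta)$. In the same setting, we determine all customer and server degrees for which $r$-stable semi-matchings take time exponential in $r$, and we show that matchings without augmenting paths of at most $2r+1$ edges take $\Omega(2^{r/6})$ rounds in $2$-colored graphs of maximum degree $3$.
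\end{abstract}

\section{Introduction}

We study how much local optimality a distributed load balancing algorithm can afford. Every customer has to use one of its adjacent servers, and the cost of an assignment is the sum of the squared server loads. An assignment is \emph{stable} if moving a single customer never lowers the cost. Czygrinow et al.~\cite{CHSW12} showed that the time needed to find such an assignment can be bounded in terms of the maximum degree $\Delta$ alone. We call a deterministic algorithm \emph{size-independent} if its running time has a bound that does not involve the number of nodes $n$.

For customers with two choices, Brandt, Keller, Rybicki, Suomela, and Uitto~\cite{BKRSU} used their token dropping game to obtain a size-independent algorithm that runs in $O(\Delta^4)$ rounds. They also proved a lower bound of $\Omega(\Delta)$ and conjectured $\Omega(\Delta^2)$. One of their motivations was to find natural problems whose complexity is polynomial, but not linear, in $\Delta$.

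Token dropping moves load along whole paths, and its running time is only linear in the length of these paths. One might therefore expect it to deliver, in $\poly(r,\Delta)$ rounds, assignments that cannot be improved by moving any $r$ customers together. Our main contribution is to show that no size-independent algorithm does this: $\Delta^{\Omega(r)}$ rounds are necessary for all $\Delta\ge5$. We also give an algorithm that matches this bound up to the constant in the exponent. Table~\ref{tab:summary} lists the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & \multicolumn{2}{l}{Upper bound} & \multicolumn{2}{l}{Lower bound}\\
\midrule
Orientations, $r=1$ & $O(\Delta^4)$ & \cite{BKRSU} & $\Omega(\Delta)$ & \cite{BKRSU}\\
Orientations, fixed $r\ge7$ & $O(\Delta^{\lceil r/2\rceil+3}\log\Delta)$ & Thm.~\ref{thm:upper} & $\Omega(\Delta^{\lceil r/6\rceil})$ & Thm.~\ref{thm:lower}\\
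Orientations, fixed $\Delta\ge5$ & $2^{O(r)}$ & Thm.~\ref{thm:upper} & $\Omega(2^{r/6})$ & Thm.~\ref{thm:small}\\
Orientations, $\Delta\le3$ & $O(r^3)$ & Thm.~\ref{thm:dichotomy} & & \\
Assignments, fixed hard $(C,S)$ & $2^{O(r)}$ & Thm.~\ref{thm:upper} & $\Omega(2^{r/6})$ & Thm.~\ref{thm:small}\\
Assignments, other fixed $(C,S)$ & $O(r^3)$ & Thm.~\ref{thm:dichotomy} & & \\
Assignments, fixed $r\ge3$, unbounded $C$ & & & $\Omega(S^{\lfloor r/3\rfloor+1})$ & Thm.~\ref{thm:server}\\
\bottomrule
\end{tabular}
\caption{Bounds for finding $r$-stable solutions with size-independent algorithms. Customers have degree at most $C$ and servers have degree at most $S$. The pair $(C,S)$ is \emph{hard} if $C\ge2$ and $S\ge4$, or if $C\ge3$ and $S\ge3$.}
\label{tab:summary}
\end{table}

\subsection{Stability under $r$ moves}

Think of the nodes of a graph as servers, and of each oriented edge as a customer that uses its head. For an integer $r\ge1$, the \emph{$r$-stable orientation} problem is the following.
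\begin{framed}
\noindent Orient the edges so that $\indeg(v)\le\indeg(u)+1$ whenever there is a directed path from $u$ to $v$ with at most $r$ edges.
\end{framed}

\paragraph{Local search.}
Reversing a path that violates this condition lowers the cost. A solution without violating paths of any length is optimal~\cite{HLLT}, and excluding the short ones gives an approximation guarantee that improves with $r$~\cite{CHSW16}. Ga{\l}\k{a}zka and Wdowicka~\cite{GW} call such solutions \emph{$r$-non-swappable}. They show that these are exactly the local optima under all changes to at most $r$ customers, and they ask for the distributed complexity of finding them.

\paragraph{Lower bounds.}
For every fixed $r\ge7$, we show that size-independent algorithms need $\Omega(\Delta^{\lceil r/6\rceil})$ rounds. Hence the quadratic bound that was conjectured for single moves holds when seven customers may move together. Each fixed $r$ gives a problem that is solvable in $\poly(\Delta)$ rounds, and the degree of the polynomial has to grow with $r$. Our results do not decide the conjecture for $r=1$.

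\paragraph{Dependence on $n$.}
The lower bounds also apply to algorithms that depend mildly on $n$. They hold up to a cap of order $\log n/\log\log n$ for deterministic algorithms, and $\log\log n/\log\log\log n$ for randomized ones. Some cap is necessary, since the problem can be solved in $\poly(r,\Delta,\log n)$ deterministic rounds and in $\poly(r,\Delta,\log\log n)$ randomized rounds (Section~\ref{sec:upper}). For $r\le\sqrt{\log n}$ and $\Delta\ge5$, we prove in addition a randomized lower bound of $\Omega(r^2)$.

\paragraph{New ideas.}
We reduce from bipartite matching problems in graphs of degree $\Delta^{\Omega(r)}$. The construction is a standard one: each node is replaced by a tree of depth $\Theta(r)$. White trees get one unit of surplus load, black trees get one unit of deficit, and each original edge becomes a link that can carry one unit.

If load could only be sent from root to root, the links in use would form a matching. However, an algorithm for $r$-stable orientations is under no such obligation. It may create and deposit load anywhere in the trees, and one tree may then use very many links. We recover a matching from \emph{every} $r$-stable solution, as follows.
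\begin{itemize}
\item The links in use form a forest of stars.
\item In each star, all links but at most one lie close to an unbalanced server in the tree of the center. We keep one link per star, namely the exceptional one if it exists.
\item An edge between two unmatched nodes would now yield a short improving path through at most four trees.
\end{itemize}

\paragraph{Open question for future work.}
What is the correct coefficient of $r$ in the exponent? Our bounds place it between $1/6$ and $1/2$. It would also be interesting to know whether $\Omega(\Delta^2)$ rounds are needed already for $r=2$.

\subsection{Token jumping game}

For the upper bound we follow the plan of~\cite{BKRSU}, with a different game. Each load level is split into $r$ layers, and only one of these layers can receive tokens.
\begin{framed}
\noindent A token may jump along a downward path of unused edges to a free node of the next receiving layer. The game is over when no token can jump.
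\end{framed}
\noindent A token can have about $\Delta^r$ targets. We organize the search from the middle of the paths, which reduces the cost of one parallel step to about $\Delta^{\lceil r/2\rceil}$ rounds.

\subsection{Generalization: assignments and matchings}

Now let customers have between $1$ and $C$ choices, and let servers have degree at most $S$. For fixed $C$ and $S$ we obtain a complete dichotomy for size-independent algorithms. The complexity is $2^{\Theta(r)}$ for $(C,S)=(2,4)$, for $(C,S)=(3,3)$, and for all larger degree bounds; in all other cases it is $O(r^3)$. If $C$ is unbounded, then $r=3$ already forces $\Omega(S^2)$ rounds.

The reduction covers ordinary matchings as well. In $2$-colored graphs of maximum degree $3$, a size-independent algorithm needs $\Omega(2^{r/6})$ rounds to find a matching that has no augmenting path with at most $2r+1$ edges.

\paragraph{Open question for future work.}
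Our hard instances for $(C,S)=(2,4)$ contain customers with a single choice. For orientations, this leaves the case $\Delta=4$ open.

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the notation and states the matching lower bounds that we use. Section~\ref{sec:game} solves the token jumping game, and Section~\ref{sec:upper} derives the upper bound from it. The main lower bound is in Section~\ref{sec:lower}, which can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:small} treats small degrees, assignments, and matchings.

\section{Related work}\label{sec:related}

\subsection{Matchings and short augmenting paths}

Balliu et al.~\cite{BBHORS} proved a linear-in-$\Delta$ lower bound for bipartite maximal matching, and Brandt and Olivetti~\cite{BO} extended it to relaxed matchings. Building on the work of Khoury and Schild~\cite{KS}, Balliu, d'Amore, and Olivetti~\cite{BdO} recently proved a randomized lower bound of $\Omega(\sqrt{\log n})$ for $2$-colored graphs. We use these results as black boxes. Replacing high-degree nodes by low-degree gadgets is a classical device in matching theory; see, for example,~\cite{DK}.

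\AA strand et al.~\cite{APRSU} gave a size-independent algorithm that removes all short augmenting paths in $2$-colored graphs. Its running time is exponential in the path length, and Theorem~\ref{thm:small} shows that this is unavoidable. By contrast, a $(1+\varepsilon)$-approximate maximum matching can be found deterministically in $\poly(1/\varepsilon,\log\Delta)\cdot\log^*n$ rounds~\cite{Harris}. Thus the absence of short augmenting paths can be exponentially more expensive than the approximation ratio that it certifies.

When a polylogarithmic dependence on $n$ is acceptable, maximal sets of short disjoint paths can be computed through maximal independent sets~\cite{LPP} or by rounding flows~\cite{HHS}.

\subsection{Locally optimal load balancing}

The semi-matching objective and its improving paths are due to Harvey et al.~\cite{HLLT}. The works closest to ours are the distributed algorithms for $r=1$~\cite{CHSW12,CHSW16,BKRSU} and the study of the quality of $r$-stable solutions~\cite{CHSW16,GW}. We are not aware of earlier distributed lower bounds that are specific to $r$-stability with $r>1$.

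From~\cite{BKRSU} we take the idea of inserting customers in phases, and the argument with extended traversals that appears in Lemma~\ref{lem:steps}. Our labels play the role of the distance labels in push--relabel algorithms~\cite{GT}. Related problems include load balancing in which load may travel arbitrarily far~\cite{FHS}, and general local potential problems, which admit algorithms with polylogarithmic dependence on $n$ in bounded-degree graphs~\cite{Potential}.

\section{Preliminaries}\label{sec:prelim}

We work in the \local model~\cite{Linial}. The $n$ nodes have distinct identifiers from a range polynomial in $n$, and they exchange messages of any size with their neighbors in synchronous rounds. They know $r$ and the degree bounds, and in our lower bounds they may also know $n$. Randomized algorithms must succeed with probability at least $1-1/n$. Logarithms are to base $2$.

\paragraph{Chains.}
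An \emph{instance} is a bipartite graph of customers and servers, with customer degrees between $1$ and $C$ and server degrees at most $S$. We put $\Delta=\max\{C,S\}$ and assume $\Delta\ge2$. In a possibly partial assignment, $\load(v)$ is the number of customers assigned to server $v$. The \emph{residual graph} has an arc from each server to each customer assigned to it, and from each assigned customer to each of its other servers.

A \emph{chain} is a directed path in the residual graph. Its \emph{length} is the number of customers on it, endpoints included. Every directed walk contains a chain with the same endpoints and no greater length, so we concatenate chains freely. To \emph{shift} a chain from server $v$ to server $u$ means to reassign each of its customers to the next server. This moves one unit of load from $v$ to $u$.

A complete assignment is \emph{$r$-stable} if there is no chain of length at most $r$ from a server $v$ to a server $u$ with $\load(v)\ge\load(u)+2$. Orientations are the case of degree-$2$ customers, where a chain from $v$ to $u$ is an oriented path from $u$ to $v$. Whether such customers count as nodes of the network affects running times by a constant factor only.

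\paragraph{Matching lower bounds.}
Following~\cite{BO}, an edge set $M$ is a \emph{$0$-maximal $y$-matching} if each node lies in at most $y$ edges of $M$ and each edge of the graph has an endpoint that is covered by $M$. For $y=1$ this is a maximal matching. To state deterministic and randomized bounds together, we write
\[
g(n)=\frac{\log n}{\log\log n}\ \text{ for deterministic algorithms},\qquad
g(n)=\frac{\log\log n}{\log\log\log n}\ \text{ for randomized algorithms}.
\]

\begin{theorem}[{\cite[Theorems 1.3 and 1.4]{BO}, \cite[Theorem 2.13]{BdO}}]\label{thm:known}
Let $D$ and $N$ be sufficiently large, and consider $2$-colored $N$-node graphs of maximum degree at most $D$.
\begin{enumerate}
\item For $y\in\{1,2\}$, finding a $0$-maximal $y$-matching takes $\Omega(\min\{D,g(N)\})$ rounds.
\item Finding a maximal matching takes $\Omega(\min\{\log D,\log_D N\})$ randomized rounds.
\end{enumerate}
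\end{theorem}

\section{The token jumping game}\label{sec:game}

A \emph{configuration} consists of a partial assignment and, for each server $v$, an integer \emph{label} $p(v)\ge0$ and a number of \emph{tokens} $t(v)\in\{0,1\}$. We require two invariants:
\begin{enumerate}[label=(I\arabic*)]
\item If a customer is assigned to $v$ and adjacent to $u$, then $p(v)\le p(u)+1$.
\item Every server satisfies $\load(v)=\lfloor p(v)/r\rfloor+t(v)$.
\end{enumerate}
A server is \emph{occupied} if $t(v)=1$ and \emph{empty} otherwise. It is a \emph{receiver} if $r$ divides $p(v)+1$. A chain between two servers is \emph{tight} if the label drops by one from each server to the next.

\paragraph{Objective.}
A \emph{jump} is a tight chain from an occupied server to an empty receiver that has no receiver in its interior. Its length is between $1$ and $r$. To execute it, we shift the chain and move the token from its start to its end. The task is to execute jumps until none is left. Labels do not change during the game.

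Executing a jump preserves (I2). By (I1), each shifted customer arrives at a server whose label is minimum among its choices. Therefore (I1) is preserved too, and this customer lies on no tight chain afterwards. In particular, \emph{each customer moves at most once in a game}.

\begin{theorem}\label{thm:game}
The token jumping game can be solved deterministically in $O(r^3\Delta^2(2\Delta)^{\lceil r/2\rceil}\log\Delta)$ rounds if $C\le2$, and in $O(r^3\Delta^2(2\Delta)^{r}\log\Delta)$ rounds in general.
\end{theorem}

\subsection{Packing paths from the middle}

Consider a directed multigraph of maximum degree $\Delta$ with layers $k,k-1,\dots,0$, where $k\ge1$ and each arc goes down by one layer. Some nodes of layer $k$ are \emph{sources}, and some nodes of layer $0$ are \emph{sinks}. A \emph{packing} is a set of source--sink paths no two of which share an arc, a source, or a sink.

\begin{lemma}\label{lem:packing}
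A maximal packing can be found deterministically
\begin{enumerate}
\item in $O(kK)$ rounds, if it is known that each source lies on at most $K$ source--sink paths, or that each sink does;
\item in $O(k^2(2\Delta)^{\lceil k/2\rceil}\log\Delta)$ rounds in general.
\end{enumerate}
\end{lemma}

\begin{proof}
When a path is added to the packing, we delete its arcs, and its endpoints cease to be a source and a sink. We must continue until no source--sink path remains.

The basic operation is a \emph{proposal step}, similar to the search in~\cite{APRSU}. Its input is a set of node-disjoint paths, possibly trivial, that lead from sources to a set $X$ of nodes in one layer. Every node above layer $0$ that can reach a sink marks one outgoing arc whose head can reach a sink. Every $x\in X$ that can reach a sink sends a probe along the marked arcs, and when several probes meet at a node, one of them survives. The surviving probes extend their input paths to node-disjoint source--sink paths, which we add to the packing. This takes $O(k)$ rounds. If $x$ sends a probe, then the sink at the end of the marked path from $x$ receives some probe. Thus $x$ loses at least one of its paths to sinks.

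For (1), we run $K$ proposal steps in which $X$ is the set of remaining sources. If the bound holds for the sinks, we reverse the graph first.

For (2), we color the arcs with $2\Delta-1$ colors so that the arcs of one color between two consecutive layers form a matching. This takes $O(\Delta)$ rounds: for $i=1,\dots,\Delta$, each node presents its $i$th outgoing arc to the head of that arc, together with the colors of its earlier outgoing arcs, and the heads color greedily.

Call layer $\lfloor k/2\rfloor$ the middle layer. An \emph{upper path} leads from a source to the middle layer, and a \emph{lower path} leads from the middle layer to a sink. Upper paths with the same color sequence are node-disjoint. A \emph{downward pass} goes through all color sequences of length $\lceil k/2\rceil$, and for each of them it runs a proposal step on the remaining upper paths with this sequence. An \emph{upward pass} does the same with the lower paths in the reversed graph.

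Perform a downward pass and then an upward pass. For a middle node $x$, let $(a,b)$, $(a',b')$, and $(a'',b'')$ be its numbers of upper and lower paths before, between, and after the passes. Suppose that $a'',b''>0$. The $a'$ upper paths of $x$ that survive the downward pass have distinct color sequences, and $x$ lost a lower path in the step of each of these sequences. Hence $b'\le b-a'$. Symmetrically, $a''\le a'-b''$. Since the numbers of paths never increase,
\[
a''+b''\le\min\{a,b\}\le(a+b)/2.
\]
Initially $a+b\le2\Delta^k$. After $O(k\log\Delta)$ repetitions, no middle node has both an upper and a lower path, so the packing is maximal. Each pass takes $O(k(2\Delta)^{\lceil k/2\rceil})$ rounds.
\end{proof}

\subsection{Playing the game in parallel}

A \emph{parallel step} executes a maximal set of currently available jumps no two of which share a start, an end, or a customer.

\begin{lemma}\label{lem:steps}
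No jump is left after $S(S+1)$ parallel steps.
\end{lemma}

\begin{proof}
Run parallel steps until no jump is left; this terminates because each customer moves at most once. Consider a token that moves, and let $J_0,\dots,J_{d-1}$ be its jumps, where $J_i$ leads from $v_i$ to $v_{i+1}$. We extend the sequence as in~\cite{BKRSU}. For $i\ge d$, if any executed jump starts at $v_i$, let $J_i$ be the last such jump and let $v_{i+1}$ be its end. This stops at some $v_m$. The receivers $v_1,\dots,v_m$ have distinct values of $\lfloor p/r\rfloor$. Each of them is occupied at some time, so these values are less than $S$ by (I2). Thus $m\le S$.

Consider the beginning of a step at which the token is at $v_j$ with $j<d$. Call a jump \emph{pending} if it is executed in this step or later. Let $i\ge j$ be the largest index such that $v_i$ is occupied and $J_i$ exists and is pending; the index $j$ has these properties. We claim that $v_{i+1}$ is empty. Otherwise $v_{i+1}$ has to be vacated before $J_i$ is executed, so some pending jump starts at $v_{i+1}$. Then $J_{i+1}$ exists and is pending: for $i+1<d$ it is a future jump of our token, and for $i+1\ge d$ it is the last jump from $v_{i+1}$. This contradicts the choice of $i$.

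The customers of $J_i$ have not moved yet, so $J_i$ is available, and no other executed jump uses them. By maximality, this step executes a jump that starts at $v_i$ or ends at $v_{i+1}$. Each server is an endpoint of at most $S$ executed jumps, since each of these moves a different adjacent customer. Therefore the token makes its last jump within $S(m+1)\le S(S+1)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
We implement a parallel step by choosing the jumps of length $k=1,\dots,r$ in this order, and then executing all of them. For each $k$ and each $j\ge1$, take the servers with labels $jr-1,\dots,jr-1+k$, and the tight chains between them that avoid the customers of the jumps chosen so far. The sources are the occupied servers with label $jr-1+k$. The sinks are the empty servers with label $jr-1$ at which no chosen jump ends. We add a maximal packing to the chosen jumps. Different values of $j$ involve different customers, sources, and sinks, so they are handled simultaneously. The resulting set of jumps is maximal.

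If $C\le2$, we view customers as arcs, and the layered graph has depth $k$. In general we keep customers as nodes, and the depth is $2k$. A customer has only one incoming arc, so arc-disjoint paths share no customer. By Lemma~\ref{lem:steps}, we need $O(rS^2)$ packings, and Lemma~\ref{lem:packing}(2) gives the bounds.
\end{proof}

\section{Finding an $r$-stable orientation}\label{sec:upper}

In this section we use the game to insert the customers gradually. The algorithm works for arbitrary assignments.

\begin{theorem}\label{thm:upper}
For every $r\ge1$, an $r$-stable orientation can be found deterministically in
\[
O\bigl(r^4\Delta^3(2\Delta)^{\lceil r/2\rceil}\log\Delta\bigr)
\]
rounds, and an $r$-stable assignment in $O(r^4\Delta^4(2\Delta)^r\log\Delta)$ rounds.
\end{theorem}

\paragraph{Algorithm details.}
We start with the empty assignment, all labels zero, and no tokens, and we run $CS$ \emph{phases}. At the start of a phase, every unassigned customer applies to an adjacent server of minimum label. Each server that has applicants accepts one of them and becomes occupied. The phase continues with $r$ \emph{stages}, each consisting of two operations:
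\begin{enumerate}
\item Solve the token jumping game.
\item Let $R$ be the set of all occupied servers and all servers that can be reached from them by tight chains. Remove the tokens from the receivers in $R$, and then increase every label in $R$ by one.
\end{enumerate}

\begin{lemma}\label{lem:phase}
The algorithm maintains (I1) and (I2), and every phase ends without tokens.
\end{lemma}

\begin{proof}
If there are no tokens, accepting the applicants preserves both invariants, and we have seen that the game preserves them.

When the game is over, every receiver in $R$ is occupied. Otherwise some tight chain leads from an occupied server to an empty receiver. Take the first empty receiver on this chain and the last occupied server before it. The part between them is a jump, a contradiction. Raising a label increases $\lfloor p/r\rfloor$ exactly at the receivers, so the second operation preserves (I2).

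Invariant (I1) could only fail for a customer that is assigned to some $v\in R$ and adjacent to some $u\notin R$. In that case the chain from $v$ through this customer to $u$ is not tight, so $p(v)\le p(u)$ before the increase.

A token that survives a stage is not on a receiver when the game ends. Hence it has not jumped in this stage, and its label grows by one. Among any $r$ consecutive labels there is a receiver label, so no token survives $r$ stages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Whenever a customer is turned down, another customer adjacent to the same server is assigned for the first time. This happens at most $C(S-1)$ times, so the final assignment is complete. If a chain of length at most $r$ leads from $v$ to $u$, then $p(v)\le p(u)+r$ by (I1). There are no tokens, so $\load(v)\le\load(u)+1$ by (I2).

The algorithm plays $rCS$ games. All labels are less than $r(S+1)$, so each set $R$ can be computed in $O(rS)$ rounds. The running times now follow from Theorem~\ref{thm:game}.
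\end{proof}

\paragraph{Allowing a dependence on $n$.}
As in~\cite{LPP}, a parallel step is a maximal independent set in a conflict graph. Here the conflict graph has $n\Delta^{O(r)}$ nodes and degree $\Delta^{O(r)}$, and one round in it can be simulated in $O(r)$ rounds. With the algorithms of~\cite{Ghaffari,RG}, the total time becomes $\poly(r,\Delta,\log n)$ deterministically and $\poly(r,\Delta,\log\log n)$ with randomization.

\section{A $\Delta^{\Omega(r)}$ lower bound for $r$-stable orientations}\label{sec:lower}

In this section we prove the main result. The constant hidden in the bound is absolute.

\begin{theorem}\label{thm:lower}
Let $r\ge7$ and $\Delta\ge14$. Every deterministic or randomized algorithm that finds an $r$-stable orientation in simple $n$-node graphs of maximum degree at most $\Delta$ takes
\[
\Omega\Bigl(\min\Bigl\{\bigl\lfloor(\Delta-2)/6\bigr\rfloor^{\lceil r/6\rceil},\ g(n)\Bigr\}\Bigr)
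\]
rounds. In particular, size-independent algorithms take $\Omega(\Delta^{\lceil r/6\rceil})$ rounds for each fixed $r\ge7$.
\end{theorem}

We first work with assignments, where customers of degree $1$ can supply fixed load. These customers are removed in Section~\ref{sec:cliques}.

\subsection{Tree expansions}

Let $H=(W\cup B,E)$ be a bipartite graph with white nodes $W$ and black nodes $B$.

\begin{definition}\label{def:expansion}
A \emph{tree expansion} of $H$ with base load $\ell$ and depths $h_W,h_B$ is an instance together with a \emph{reference assignment}. Apart from the customers of degree $1$, the residual graph of the reference assignment consists of the following disjoint trees and arcs between them:
\begin{itemize}
\item for each $w\in W$, a tree $T_w$ directed away from a root server $w$, with at most $h_W$ customers on each directed path;
\item for each $b\in B$, a tree $T_b$ directed towards a root server $b$, with at most $h_B$ customers on each directed path;
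\item for each edge $e=\{w,b\}$, an arc from a customer $\tail(e)$ of $T_w$ to a server $\head(e)$ of $T_b$, called the \emph{link} $e$.
\end{itemize}
The reference load is $\ell+1$ at the white roots, $\ell-1$ at the black roots, and $\ell$ at all other servers.
\end{definition}

Fix a tree expansion and an arbitrary complete assignment $A$. From now on, \emph{arcs} are those of Definition~\ref{def:expansion}, while \emph{chains} and loads refer to $A$. An arc is \emph{used} if it is reversed in the residual graph of $A$. Thus chains traverse unused arcs forwards and used arcs backwards. A chain inside a white tree has length at most $2h_W$, and a chain inside a black tree has length at most $2h_B$.

Let $\beta(x)$ be $1$ at white roots, $-1$ at black roots, and $0$ at all other tree nodes. The \emph{excess} of a tree node is
\[
\ex(x)=\beta(x)+\#\{\text{used arcs entering }x\}-\#\{\text{used arcs leaving }x\}.
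\]
Customers have excess zero, and a server $v$ has excess $\load(v)-\ell$. We call a node \emph{heavy} if its excess is positive and \emph{light} if it is negative. An $r$-stable assignment has no chain of length at most $r$ from a heavy node to a light node.

\begin{lemma}\label{lem:reach}
\leavevmode
\begin{enumerate}
\item Let $x\in T_w$ be heavy or the tail of a used link. If no chain inside $T_w$ leads from $x$ to a light node, then chains inside $T_w$ lead from $x$ to all nodes of $T_w$, and $w$ has at most one used link.
\item Let $x\in T_b$ be light or the head of a used link. If no chain inside $T_b$ leads from a heavy node to $x$, then chains inside $T_b$ lead from all nodes of $T_b$ to $x$, and $b$ has at most one used link.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $Z$ be the set of nodes that $x$ reaches by chains inside $T_w$, including $x$. Every tree arc leaving $Z$ is used, and every tree arc entering $Z$ is unused. Let $i$ be the number of tree arcs leaving $Z$, and let $j$ be the number of used links with tail in $Z$. Summing the excess over $Z$ gives
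\[
i+j+\sum_{z\in Z}\ex(z)=\begin{cases}1&\text{if }w\in Z,\\0&\text{otherwise.}\end{cases}
\]
All excesses in the sum are nonnegative, and $j+\ex(x)\ge1$ by the choice of $x$. Hence $w\in Z$, $i=0$, and $j\le1$. A set that contains the root and has no outgoing tree arc is the whole tree, and (1) follows.

Part (2) is obtained by reversing all arcs and negating all excesses.
\end{proof}

\subsection{Extracting a matching}

We treat two versions at once. With $y=1$ we extract a maximal matching. With $y=2$ we extract a $0$-maximal $2$-matching from a slightly weaker guarantee on chains. \emph{Whenever $y=2$, we assume that $A$ is $1$-stable, $h_W\ge2$, and $h_B\ge1$.}

Let $e=\{w,b\}$ be a used link. We say that $e$ is \emph{deep at $w$} if no chain inside $T_w$ of length at most $h_W+1-y$ leads from $\tail(e)$ to a light node. It is \emph{deep at $b$} if no chain inside $T_b$ of length at most $h_B+1-y$ leads from a heavy node to $\head(e)$.

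\begin{lemma}\label{lem:deep}
At most $y$ links are deep at any node of $H$.
\end{lemma}

\begin{proof}
Consider a white node $w$. We \emph{trace} its used links one after another. A trace starts with its link and follows used arcs of $T_w$ backwards for as long as it can do so without taking an arc of an earlier trace. This gives a chain from the tail of the link to the node where the trace stops.

Suppose that $k\ge1$ traces stop at $x$. The traces that visit $x$ arrive over distinct used arcs leaving $x$, and all used arcs entering $x$ are taken by traces that continue. Therefore $\ex(x)\le\beta(x)-k$. So $x$ is a light server, unless $x=w$ and $k=1$. All traces have length at most $h_W$, which proves the claim for $y=1$.

Now let $y=2$. A trace that stops at a server other than $w$ has length at most $h_W-1$, so its link is not deep. We are done if at most two traces stop at $w$. Otherwise $\ex(w)\le-2$, and we show that none of these traces belongs to a deep link. This is clear if the trace has length at most $h_W-1$. If it has length $h_W\ge2$, then it ends with a server $v$, a customer, and $w$. By $1$-stability, $\ex(v)\le\ex(w)+1<0$. The part of the trace up to $v$ has length $h_W-1$.

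For a black node $b$, we trace forwards along used arcs and obtain chains that end at the heads of the links. If $k\ge1$ traces stop at $x$, then $\ex(x)\ge\beta(x)+k$, and the same argument applies. In its last case $\ex(b)\ge2$, and a chain of length $h_B\ge1$ begins with $b$, a customer, and a server, which is heavy by $1$-stability.
\end{proof}

Each node of $H$ that has a used link now \emph{selects} all links that are deep at it. If there are none, it selects one of its used links arbitrarily. Let $M$ be the set of links selected by both endpoints.

\begin{lemma}\label{lem:extract}
Suppose that no chain of length at most $3(h_W+h_B)+2-2y$ leads from a heavy node to a light node. Then $M$ is a $0$-maximal $y$-matching of $H$.
\end{lemma}

\begin{proof}
Call the chains excluded by the hypothesis \emph{forbidden}. The degree bound on $M$ follows from Lemma~\ref{lem:deep}.

First we show that every used link $e=\{w,b\}$ is the only used link of one of its endpoints. Otherwise Lemma~\ref{lem:reach} gives a chain inside $T_b$ from a heavy node to $\head(e)$, and a chain inside $T_w$ from $\tail(e)$ to a light node. Joining them by the reversed link gives a chain of length at most $2(h_W+h_B)$, which is forbidden.

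A node with exactly one used link selects it. Hence every node with two or more used links is covered by $M$. An uncovered node therefore has either no used link, or exactly one, which its other endpoint did not select. In the second case that other endpoint is covered, and the link is not deep there.

Suppose that both endpoints of an edge $e=\{w,b\}$ are uncovered. By the previous paragraph, $e$ is unused. We claim that some chain of length at most
\begin{equation}\label{eq:white}
2h_W+(h_B+1-y)
\end{equation}
leads from a heavy node to $\tail(e)$. If $w$ has no used link, then the excesses in $T_w$ sum to $1$, and we let $x$ be a heavy node of $T_w$. Otherwise, let $e'=\{w,b'\}$ be the used link of $w$ and let $x=\tail(e')$. Since $e'$ is not deep at $b'$, a chain of length at most $h_B+1-y$ leads from a heavy node to $\head(e')$, and it can be continued over the reversed link to $x$. In both cases, a chain inside $T_w$ from $x$ to a light node would produce a forbidden chain. So by Lemma~\ref{lem:reach}(1), a chain inside $T_w$ leads from $x$ to $\tail(e)$. Its length is at most $2h_W$, which proves the claim.

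Symmetrically, Lemma~\ref{lem:reach}(2) yields a chain of length at most
\begin{equation}\label{eq:black}
2h_B+(h_W+1-y)
\end{equation}
from $\head(e)$ to a light node. The unused link $e$ joins the two chains. The sum of \eqref{eq:white} and \eqref{eq:black} is $3(h_W+h_B)+2-2y$, so we have found a forbidden chain.
\end{proof}

\subsection{The hard instances}\label{sec:cliques}

Let $d\ge2$, $h\ge1$, and $s\ge0$, and let $H$ have maximum degree at most $d^{h+1}$. We define a tree expansion $X(d,h,s)$ with base load $\ell=d$. A server \emph{holds} a customer if the reference assignment sends the customer to it.
\begin{itemize}
\item Each node of $H$ becomes a complete $d$-ary tree of servers of depth $h$. Each edge of this tree is a customer. It is held by the parent in a white tree and by the child in a black tree.
\item Each white leaf holds $d$ further customers, called \emph{exits}.
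\item Each edge $\{w,b\}$ of $H$ is given its own exit of $w$ and a leaf of $b$, so that no black leaf is given to more than $d$ edges. If $s=0$, the link leads from the exit to the leaf. If $s>0$, it leads to the first of $s$ new servers of $T_b$ that form a private path to the leaf. Each of them holds the customer that joins it to the next server.
\item Customers of degree $1$ are added to bring the reference loads up to their prescribed values.
\end{itemize}
An exit without a link is a customer of degree $1$. The depths are $h_W=h+1$ and $h_B=h+s$. Customers have degree at most $2$, servers have degree at most $2d$, and no two customers join the same pair of servers. The parameter $s$ is needed only in Section~\ref{sec:small}.

To obtain a simple graph $G_q$, we view the servers as nodes and the customers of degree $2$ as edges. Each customer of degree $1$ at a server $v$ is replaced by an edge from $v$ to one node of a new $q$-clique. An orientation of $G_q$ \emph{induces} an assignment for $X(d,h,s)$, in which each customer of degree $2$ uses the head of its edge.

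\begin{lemma}\label{lem:clique}
For $q=6d+2$, the graph $G_q$ has maximum degree at most $6d+2$, and each of its $r$-stable orientations induces an $r$-stable assignment.
\end{lemma}

\begin{proof}
The degree bound is immediate. It suffices to show that each edge between a server $v$ and a clique node $z$ points to $v$, since then loads and indegrees of the servers agree. Suppose that such an edge points to $z$, and let $x=\indeg(z)$. Then $\indeg(v)\le2d-1$, so $x\le2d$ by $1$-stability. The node $z$ has $k=q-x$ out-neighbors in its clique, and each of them has indegree at most $x+1$. Their indegrees sum to at least $k+\binom k2$. Hence $k\le2x+1$ and $q\le3x+1\le6d+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d_0=\lfloor(\Delta-2)/6\rfloor\ge2$ and $h_0=\lceil r/6\rceil-1\ge1$, so that $6h_0+1\le r$. Let $D=\min\{d_0^{h_0+1},\lfloor\log n\rfloor\}$. We may assume that $D$ exceeds a large constant. Let $d=\min\{d_0,D\}$, and let $h\ge1$ be the least integer with $d^{h+1}\ge D$. Then $h\le h_0$ and $d^{h+1}\le D^2$.

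Given a $2$-colored graph $H$ of maximum degree at most $D$, build $G_{6d+2}$ from $X(d,h,0)$. Each node of $H$ is responsible for its tree and the attached cliques, which together have at most $m=\poly(\log n)$ nodes. Let $H$ have $N=\lfloor n/m\rfloor$ nodes, and pad the new graph to $n$ nodes with isolated nodes. A simulated node is identified by the identifier of its owner and a local index. Edges join nodes whose owners are equal or adjacent, so a $T$-round algorithm for $r$-stable orientations can be simulated on $H$ in $T+O(1)$ rounds. Its failure probability is at most $1/n\le1/N$.

By Lemma~\ref{lem:clique}, the induced assignment is $r$-stable. We apply Lemma~\ref{lem:extract} with $y=2$, which is possible because
\[
3(h_W+h_B)-2=6h+1\le r.
\]
Each node of $H$ can compute its selection from its own tree and links. One more round yields a $0$-maximal $2$-matching of $H$. By Theorem~\ref{thm:known}(1), $T=\Omega(\min\{D,g(N)\})$, and $g(N)=\Theta(g(n))$.
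\end{proof}

\section{Small degrees, assignments, and matchings}\label{sec:small}

In this section we locate the degrees at which the exponential dependence on $r$ begins. We then consider customers of unbounded degree.

\subsection{Lower bounds for small degrees}

\begin{theorem}\label{thm:small}
Each of the following problems takes $\Omega(\min\{2^{r/6},g(n)\})$ rounds:
\begin{enumerate}
\item finding an $r$-stable assignment with $(C,S)=(2,4)$;
\item finding an $r$-stable assignment with $(C,S)=(3,3)$;
\item finding an $r$-stable orientation in simple graphs of maximum degree at most $5$;
\item finding a matching that has no augmenting path with at most $2r+1$ edges, in $2$-colored graphs of maximum degree at most $3$.
\end{enumerate}
If $r\le\sqrt n$, then each of them also takes $\Omega(r\cdot\min\{r,\sqrt{\log n}\})$ randomized rounds.
\end{theorem}

Together with Theorems~\ref{thm:upper} and~\ref{thm:lower}, and with the $\Omega(\Delta)$ bound of~\cite{BKRSU} for $r\le6$, this shows that the size-independent complexity of $r$-stable orientations is $\Delta^{\Theta(r)}$ for $\Delta\ge5$.

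We need one more tree expansion, $Y(h,s)$, with base load $\ell=1$. It is built like $X(2,h,s)$, except that before the loads are padded, the two customers held by each white server are merged into one customer of degree at most $3$. Only the white roots need padding. All degrees are at most $3$, and again $h_W=h+1$ and $h_B=h+s$.

\begin{lemma}\label{lem:convert}
Let $r\ge6$. For each problem in Theorem~\ref{thm:small}, a solution on $X(2,h,s)$, $Y(h,s)$, $G_5$, or $Y(h,s)$, respectively, can be turned in $O(1)$ rounds into an assignment for the tree expansion that has no chain of length at most $r-5$ from a heavy node to a light node. Here $G_5$ is built from $X(2,h,s)$.
\end{lemma}

\begin{proof}
For (1) and (2) there is nothing to do.

For (3), note that $G_5$ has maximum degree at most $5$, and take the induced assignment. The load of a server is at least its indegree, with equality unless one of its edges points into a clique. Suppose that a chain of length at most $r-5$ leads from $v$ to $u$, where $\load(v)\ge3$ and $\load(u)\le1$. Then $\indeg(u)\le1$, and an oriented path with at most $r-5$ edges leads from $u$ to $v$. By $r$-stability $\indeg(v)\le2$, so some edge points from $v$ to a clique node $z$. Let $Z$ be the set of nodes of this clique that can be reached from $z$ by oriented paths. At least $2|Z|$ clique edges have an endpoint in $Z$, and all of them have their head in $Z$. So does the edge from $v$ to $z$. Hence some node of $Z$ has indegree at least $3$. It is reached from $u$ by an oriented path with at most $(r-5)+1+4=r$ edges, a contradiction.

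For (4), assign each matched customer to its partner and each unmatched customer to any neighbor. Suppose that $v_0,c_1,v_1,\dots,c_k,v_k$ is a chain with $k\le r$, $\load(v_0)\ge2$, and $\load(v_k)=0$. The server $v_k$ is unmatched. If some $c_i$ is unmatched, then the part of the chain that starts at the last such customer is an augmenting path. Otherwise $v_0$ is matched to $c_1$, so a second customer assigned to $v_0$ is unmatched, and prepending it gives an augmenting path. In both cases the path has at most $2r+1$ edges, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We may assume that $r$ and $n$ exceed a large constant. By Lemma~\ref{lem:convert} and Lemma~\ref{lem:extract} with $y=1$, a solution to any of the four problems gives a maximal matching of a graph $H$ of maximum degree at most $D=2^{h+1}$, provided that
\begin{equation}\label{eq:budget}
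3(2h+1+s)\le r-5.
\end{equation}

For the first bound, take $s=0$ and $h+1=\min\{\lfloor(r-2)/6\rfloor,\lfloor\log\log n\rfloor\}$. Then \eqref{eq:budget} holds, $D=\Theta(\min\{2^{r/6},\log n\})$, and each node of $H$ simulates $O(\log n)$ nodes. We conclude as in the proof of Theorem~\ref{thm:lower}.

For the second bound, take $s=\lfloor r/9\rfloor$ and $h+1=\min\{\lfloor r/12\rfloor,\lfloor\sqrt{\log n}\rfloor\}$, which also satisfies \eqref{eq:budget}. Each node of $H$ simulates $O(rD)\le n^{1/2+o(1)}$ nodes, so $H$ may have $N\ge n^{1/3}$ nodes. Consider a simple path in the constructed network between two nodes whose owners are at distance $t$ in $H$. It crosses a black tree from one link to another at least $(t-2)/2$ times, and each crossing visits $2s$ private servers. The path thus has at least $s(t-2)$ edges. Hence $T$ rounds can be simulated on $H$ in $T/s+O(1)$ rounds. Since $\log_D N=\Omega(\sqrt{\log n})$, Theorem~\ref{thm:known}(2) gives $T/s+O(1)=\Omega(h)$, as required.
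\end{proof}

\subsection{A dichotomy for assignments}

\begin{theorem}\label{thm:dichotomy}
Fix $C$ and $S$. If $C\ge2$ and $S\ge4$, or if $C\ge3$ and $S\ge3$, then the size-independent complexity of $r$-stable assignments is $2^{\Theta(r)}$. In all other cases it is $O(r^3)$.
\end{theorem}

\begin{proof}
The first part follows from Theorems~\ref{thm:upper} and~\ref{thm:small}. If $C=1$ or $S=1$, every complete assignment is $r$-stable. It remains to consider $S=2$ and $(C,S)=(2,3)$. The algorithm of Section~\ref{sec:upper} computes $O(r^2)$ packings in sequence. We show that Lemma~\ref{lem:packing}(1) applies to each of them with $K=2$.

Consider the packing problem for $k$ and $j$ in the proof of Theorem~\ref{thm:game}. By (I2), the sinks have load $j-1$. The other servers on source--sink paths have load $j$ if they are empty and $j+1$ if they are occupied. If there is a source at all, then $1\le j\le S-1$.

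Let $j=S-1$. The incoming arcs of a server come from customers that are not assigned to it. Hence a sink has at most two incoming arcs, and every other node on a source--sink path has at most one. So at most two source--sink paths end at each sink.

The only other case is $(C,S)=(2,3)$ with $j=1$. Now an occupied server has at most two outgoing arcs, and customers and empty servers have at most one. Suppose that an occupied server $v$ lies in the interior of a source--sink path. Then $v$ was a source for a smaller value of $k$, and the rest of the path was still available when that packing was finished. By maximality, a jump from $v$ was chosen, and it took one of the two customers of $v$. So $v$ has at most one outgoing arc left, and at most two source--sink paths start at each source.
\end{proof}

\subsection{Customers of unbounded degree}

The bound of Czygrinow et al.~\cite{CHSW12} for $r=1$ depends on the server degree alone. In terms of this parameter, a quadratic lower bound holds already for $r=3$.

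\begin{theorem}\label{thm:server}
Let $r\ge3$ and $S\ge3$. If customer degrees are unrestricted, then finding an $r$-stable assignment takes $\Omega(\min\{(S-1)^{\lfloor r/3\rfloor+1},g(n)\})$ rounds.
\end{theorem}

\begin{proof}
Put $d_0=S-1$ and $h_0=\lfloor r/3\rfloor$, and choose $D$, $d$, and $h$ as in the proof of Theorem~\ref{thm:lower}. Build the black trees as in $X(d,h,0)$, but with base load $1$, so that no padding is needed and servers have degree at most $d+1\le S$. Each non-isolated white node $w$ becomes a single customer, adjacent to $\head(e)$ for each edge $e$ at $w$. Call the link $e$ used if $w$ is assigned to $\head(e)$.

The statements of Lemmas~\ref{lem:reach} and~\ref{lem:deep} about black nodes involve only one black tree and its links, so they remain valid. Given an $r$-stable assignment, let the black nodes select links as before with $y=2$, and let $M$ be the set of selected links. Each white customer has exactly one used link, so $M$ has maximum degree at most $2$.

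Suppose that both endpoints of $e=\{w,b\}$ are uncovered. Then $b$ has no used link, so $T_b$ contains a light node $x$. As $2h\le r$, Lemma~\ref{lem:reach}(2) gives a chain of length at most $2h$ from $\head(e)$ to $x$. The used link $e'$ of $w$ was not selected, so a chain of length at most $h-1$ leads from a heavy node to $\head(e')$. Joining these chains through the customer $w$ gives a chain of length at most $3h\le r$ from a heavy node to a light node, a contradiction. Thus $M$ is a $0$-maximal $2$-matching, and we conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
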